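# The cost of instance-based noise for any query and any neighboring relation

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance-based noise mechanism has an error governed by the behavior of the query near the actual dataset. We determine how many evaluations of the query such a mechanism needs if it must work for every query. For every neighboring relation, the answer is given, up to polynomial factors, by one geometric invariant of the dataspace, its *quorum number*. To our knowledge, matching bounds were known only for insertions and deletions of records.

The upper bound comes from a general transformation. If a deterministic procedure makes $T$ evaluations and returns intersecting intervals on nearby datasets, then about $T^2$ evaluations suffice to output a point of the interval with pure differential privacy, whatever the size of the dataspace.

For geo-indistinguishability in $\ell_q^m$, $1\le q\le2$, we deduce that adapting to the query within radius $r$ costs $\exp\Theta(m/(\epsilon r)^q)$ evaluations. In Euclidean space, polynomial time reaches radius $\Theta(\sqrt{m/\log m}/\epsilon)$, and no norm allows a smaller order.

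## 1 Introduction

### 1.1 Context and related work

Smooth sensitivity [23] calibrates noise to the behavior of a query around the dataset, but computing it may require exploring a huge neighborhood. Canard, Olivier and Quertier [7] sought a mechanism that applies to any query and inspects only part of the dataspace. Their LLS mechanism descends through the levels of local sensitivity, and relies on knowing which levels are adjacent. They also proposed to carry instance-based noise over to geo-indistinguishability [2]. Their work leads to the question studied here: *given a neighboring relation, how much of the dataspace must any general-purpose mechanism inspect?*

Private evaluation of black-box queries was introduced in [14], and is now well understood when neighbors differ by inserting or deleting a record. Linder, Raskhodnikova, Smith and Steinke [20] obtain nearly tight bounds for accuracy on the smallest possible neighborhoods. Steinke and Steinke [24] trade accuracy against evaluations using covering designs. These two papers are the closest to ours. Monotone statistics are treated in [6], and vector-valued queries in [1].

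These constructions rely on the partial order of sub-datasets, which locations and trajectories do not have. Liang and Yi [18] extended smooth sensitivity to geo-privacy, with a sensitivity bound to be derived for each query.

Several of our ideas have precedents:

- Our score is a convex relaxation of inverse sensitivity [4]. Other relaxations appear in [10, 11].
- Its computation is a stable version of the classical fact that small, mutually contradictory certificates give shallow decision trees [5]. It uses multiplicative weights [3], and resembles the learning of heavy queries in [12].
- The lower bound glues two queries together, as in [20], with the overlap measure of the classical adversary method [17]. Quorums come from distributed computing [22].
- The geometric part draws on randomized smoothing [9], on lower bounds for black-box smoothing [16], and on random partitions of $\ell_q$ [8].

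### 1.2 Details on our contributions

- Theorem 5 turns a simple consistency condition into pure differential privacy, through a new mechanism called Certificate Distance (CD). Its overhead is nearly quadratic, which is optimal.
- Theorem 11 characterizes the cost of instance-based noise for every neighboring relation. Thus CD is polynomially competitive with all general-purpose mechanisms, including adaptive and $(\epsilon,\delta)$-private ones.
- Theorem 13 finds the optimal exponent for geo-indistinguishability in $\ell_q$ and for trajectories, with a lower bound valid in every norm.
- Proposition 15 shows that the Euclidean lower bound persists when global and local sensitivities are supplied for free.

Our measure of cost is the number of evaluations. CD also solves optimization problems that need no further evaluation, and we make no general claim about their running time. The mechanism for $\ell_q$ is efficient in time as well.

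### 1.3 Organization of the paper

Section 2 fixes the model. Section 3 constructs CD, and Section 4 shows that it is optimal. Section 5 treats geo-indistinguishability. Proofs are in the Appendix (Section 7).

## 2 Preliminaries

### 2.1 Privacy model

The dataspace $\mathcal D$ is a countable set, connected under a symmetric neighboring relation $\sim$. We write $d$ for the path distance and $B(x,r)$ for its closed balls. A query is a map $f:\mathcal D\to[R]=\{1,\dots,R\}$ with $R\ge2$. Our mechanisms use only the order of $[R]$, so its elements may stand for any $R$ real numbers.

**Definition 1** A *generic mechanism* $\mathcal A$ receives $x\in\mathcal D$, evaluates $f$ at adaptively chosen points, and outputs $\mathcal A^f(x)\in[R]$. Its *cost* is the largest number of evaluations it makes. It is *$(\epsilon,\delta)$-differentially private* if, for every $f$, all $x\sim x'$ and all $S\subset[R]$,
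$$\mathbb P(\mathcal A^f(x)\in S)\le e^\epsilon\,\mathbb P(\mathcal A^f(x')\in S)+\delta .$$
We omit $\delta$ when it is zero.

### 2.2 Accuracy and sensitivity of a query

**Definition 2** A generic mechanism is *$(r,\beta)$-accurate* if, for all $f$ and $x$, with probability at least $1-\beta$,
$$\min_{B(x,r)}f\ \le\ \mathcal A^f(x)\ \le\ \max_{B(x,r)}f .$$

Let $LS(y)=\max_{y'\sim y}|f(y)-f(y')|$ be the local sensitivity. The error above is at most $r\max_{B(x,r)}LS$. It is therefore at most $e\,r$ times the smooth sensitivity $\sup_y LS(y)e^{-d(x,y)/r}$. Global sensitivity plays no role, and a smaller radius is a stronger guarantee.

The notation $\tilde O(u)$ hides factors polylogarithmic in $u$.

## 3 Design of an $\epsilon$-differentially private mechanism from certificates

### 3.1 Certificates and differential privacy

**Definition 3** A *certificate* is a triple $(c,a,b)$, where $c$ is a partial map from $\mathcal D$ to $[R]$ and $1\le a\le b\le R$ are integers. It *agrees* with $f$ if $c$ is a restriction of $f$. Two certificates *clash* if their maps differ at a point where both are defined.

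A *certificate system of size $T\ge1$* assigns to each dataset $x$ a set $\mathcal C(x)$ of certificates, each defined on at most $T$ points. A certificate $(c,a,b)\in\mathcal C(x)$ is *$\lambda$-sound* if it clashes with every $(c',a',b')\in\mathcal C(y)$ such that $d(x,y)\le\lambda$ and $[a,b]\cap[a',b']=\emptyset$.

**Example 4** Consider a deterministic procedure that makes $T$ evaluations and returns an interval. Assume that, for every $f$, the intervals returned on datasets at distance at most $\lambda$ intersect. The endpoints may otherwise jump arbitrarily between neighbors.

Let $\mathcal C(x)$ consist of the possible transcripts at $x$, with their intervals. Two transcripts that do not clash extend to a common query. Hence all these certificates are $\lambda$-sound.

**Theorem 5** *Let $\epsilon>0$, $0<\beta<1$, and let $\lambda\ge2+8\epsilon^{-1}\ln(R/\beta)$ be an integer. For every certificate system of size $T$, mechanism CD below satisfies the following.*

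1. *It is $\epsilon$-differentially private.*
2. *Its cost is $O(\lambda^3T^2\log(\lambda T)\log R)$.*
3. *If $\mathcal C(x)$ contains a $\lambda$-sound certificate $(c,a,b)$ that agrees with $f$, its output at $x$ lies in $[a,b]$ with probability at least $1-\beta$.*

Privacy does not require soundness. In item 3, the mechanism is not told which certificate agrees with $f$.

**Remark 6** The factor $T^2$ is necessary. Take $R=2$ and arrange $T^2$ datasets in a square. At every $x$, certify the answer 2 by a row on which $f=2$. Certify the answer 1 by one point in each row where $f=1$. These certificates are sound. Item 3 then requires computing an OR of $T$ ANDs of $T$ bits, which takes $\Omega(T^2)$ randomized queries for small constant error [13].

### 3.2 CD, the Certificate Distance mechanism

We would like to know the distance from $x$ to the nearest dataset having a true certificate that the answer is at most $t$. This distance has sensitivity 1, but finding that dataset is an exhaustive search. We therefore allow mixtures of possibly false certificates, and penalize a mixture by the largest fraction of it that one evaluation refutes.

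For $1\le t<R$, a *$t$-move* is a pair $i=(y,c)$ such that $(c,a,b)\in\mathcal C(y)$ for some $a\le b\le t$. Its *price* is $\pi_x(i)=d(x,y)$. Its *error vector* is
$$u_i(z)=\mathbf 1\{z\in\operatorname{dom}c,\ c(z)\ne f(z)\}.$$
We add an idle move with price $\lambda$, empty domain and $u_i=0$. Define
$$G_t(x)=\inf_p\Big[\sum_ip_i\,\pi_x(i)+\lambda T\max_z\sum_ip_i\,u_i(z)\Big],\tag{1}$$
where $p$ ranges over finitely supported distributions on $t$-moves. Set $G_0=\lambda$ and $G_R=0$.

**Proposition 7** *The score $G_t(x)$ lies in $[0,\lambda]$, is nonincreasing in $t$, and changes by at most 1 between neighbors. Under the assumption of item 3 of Theorem 5, $G_t(x)=\lambda$ for $t<a$ and $G_t(x)=0$ for $t\ge b$.*

The score can depend on infinitely many values of $f$, but a few of them determine it within 1. Let $\eta=1/(2\lambda)$, and let $N\ge3$ be the least integer such that $N\ge9\lambda^2T\ln(NT)$.

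```
Algorithm 1: CD
Input: dataset x, access to f, certificate system, parameters ε, λ
Output: private value in [R]

Estimate(t):
. if t = 0 return λ; if t = R return 0
. set ν(z) = 0 for all z
. for τ from 1 to N do
.    W = NT + Σ_z ((1+η)^ν(z) − 1)
.    μ(z) = (1+η)^ν(z) / W if ν(z) ≥ 1, and μ(z) = 0 otherwise
.    choose a t-move i_τ minimizing π_x(i) + λT <μ, u_i>
.    evaluate f on the domain of i_τ, and add its error vector to ν
. end for
. return (Σ_τ π_x(i_τ) + λT max_z ν(z)) / N

Main:
. for j from 1 to λ, find by binary search t_j in [R] such that
.    Estimate(t_j − 1) ≥ j > Estimate(t_j)
. set H_t = #{ j : t_j > t } for 0 ≤ t ≤ R
. set loss(t) = max(H_t, λ − H_{t−1}) for t in [R]
. return t with probability proportional to exp(−ε loss(t) / 4)
```

The vector $\mu$ is supported on points already evaluated, so choosing $i_\tau$ needs no new evaluation. Ties are broken in a fixed order. The last line is the exponential mechanism [21].

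**Proposition 8** *Estimate$(t)$ makes at most $NT$ evaluations and returns a value in $[G_t(x),G_t(x)+1]$.*

## 4 Optimality of the design of CD

### 4.1 The quorum number of a dataspace

**Definition 9** A *$(\lambda,r)$-quorum system* is a family of functions $w_x:\mathcal D\to[0,\infty)$, with $w_x$ supported on $B(x,r)$, such that
$$\sum_z\min(w_x(z),w_y(z))\ge1\quad\text{whenever }d(x,y)\le\lambda .$$
Its *mass* is $\sup_x\sum_zw_x(z)$. The *quorum number* $Q(\lambda,r)$ is the infimum of the masses of such systems.

This definition involves neither queries nor privacy. On a finite dataspace, $Q$ is the value of a linear program.

**Example 10** Let $\mathcal D=\{0,1\}^n$, as in edge privacy for graphs, and let $\lambda\le r\le n$ be integers. Set $r$ random coordinates of $x$ to zero. Datasets within distance $\lambda$ give the same result with probability at least $\binom r\lambda/\binom n\lambda$. Hence $Q(\lambda,r)\le\binom n\lambda/\binom r\lambda$, the ratio that governs the covering designs of [24].

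A finite planar graph, such as a road map, has a random partition into parts of diameter $O(\lambda)$ that separates any given pair within distance $\lambda$ with probability at most $1/2$ [15]. Let $w_x$ be twice the law of a representative of the part containing $x$. This gives $Q(\lambda,O(\lambda))\le2$.

### 4.2 How many evaluations does instance-based noise need?

**Theorem 11** *Let $\mathcal D$ be any dataspace, let $0<\beta\le1/4$, and let $\lambda\ge1$ be an integer.*

1. *Assume that $\lambda\ge2+8\epsilon^{-1}\ln(2R/\beta)$, and that $Q(\lambda,r)$ and $V=\sup_x|B(x,\lambda)|$ are finite. Then CD, with a suitable random certificate system, is $\epsilon$-differentially private and $(r,\beta)$-accurate, with cost*
$$\tilde O\big(Q(\lambda,r)^2\,\lambda^3\log^2(V/\beta)\log R\big).$$
2. *Assume that $e^{\epsilon\lambda}\big(\frac{\beta}{R-1}+\lambda\delta\big)\le\frac12$. Then every $(\epsilon,\delta)$-differentially private, $(r,\beta)$-accurate generic mechanism has cost at least*
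$$\tfrac18\,e^{-\epsilon\lambda}\,Q(\lambda,r+\lambda).$$

For small $\epsilon$, $\beta$ and $\delta$, both items apply with values of $\lambda$ of order $\epsilon^{-1}\ln(R/\beta)$. Moreover, $\log_2V$ is at most the number of bits describing a dataset. Combining the two items gives the following.

**Corollary 12** *Fix $R$ and $\beta\le1/16$. Let $\epsilon\le1/4$, $\delta\le\epsilon/16$ and $V=\sup_x|B(x,1/\epsilon)|<\infty$. Suppose that some $(\epsilon,\delta)$-differentially private, $(r,\beta)$-accurate generic mechanism has cost $T$. Then CD can be made $O(\epsilon)$-differentially private and $(r+1/\epsilon,\beta)$-accurate, with cost $\tilde O(T^2\epsilon^{-3}\log^2(2V))$.*

## 5 Theoretical evaluations for geo-indistinguishability

### 5.1 The cost in normed spaces

Let $\|\cdot\|$ be a norm on $\mathbb R^m$. A mechanism is *$\epsilon$-geo-indistinguishable* [2] if, for all $f,x,y,S$,
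$$\mathbb P(\mathcal A^f(x)\in S)\le e^{\epsilon\|x-y\|}\,\mathbb P(\mathcal A^f(y)\in S).$$
We model locations of finite precision by a maximal $\frac14$-separated set $\mathcal D\subset\mathbb R^m$. Let $\mathrm{Cost}(\epsilon,r)$ be the least cost of an $\epsilon$-geo-indistinguishable generic mechanism on $\mathcal D$ that satisfies Definition 2 for balls of the norm.

**Theorem 13** *Fix $R$ and $\beta\le1/16$. There are constants $c,C>0$, depending only on $R$ and $\beta$, such that the following bounds hold for $\epsilon\le1/4$ and $\rho=\epsilon r\ge C$.*

| Norm | Lower bound on Cost | Upper bound on Cost |
|---|---|---|
| Any norm | $c\,e^{cm/\rho^2}$ | $(m/\epsilon)^C e^{Cm/\rho}$ |
| $\ell_q$, $1\le q\le2$ | $c\,e^{cm/\rho^q}$ | $C\,e^{Cm/\rho^q}$ |
| Trajectories, $\rho\le\sqrt n$ | $c\,e^{cm/\rho^2}$ | $(m/\epsilon)^C e^{Cm/\rho^2}$ |

*In the last row, $x=(x_1,\dots,x_P)$ with $x_j\in\mathbb R^n$, $m=Pn$, and $\|x\|=\sum_j\|x_j\|_2$.*

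The last row uses the freedom given by Theorem 11. Its quorum system mixes many perturbations, and only one of them needs to suit a given pair of trajectories.

### 5.2 A time-efficient mechanism

For $\ell_q$, the upper bound holds on all of $\mathbb R^m$, for every Borel query.

**Proposition 14** *Let $1\le q\le2$ and let $k\ge1$ be an integer. Set $L=\lceil\log_2R\rceil$, $J=\lceil15\ln(L/\beta)\rceil$ and $\Lambda=48LJ/\epsilon$. There is an $\epsilon$-geo-indistinguishable generic mechanism on $\ell_q^m$ that is $(r,\beta)$-accurate for*
$$r=\Lambda\,\big(8(1+m/k)\big)^{1/q}.$$
*It makes at most $LJ2^k$ evaluations, with $O(m)$ arithmetic and sampling operations for each.*

Take $q=2$ and $k\approx\log m$, with $R$ and $\beta$ fixed. The time is then polynomial and the radius is $O(\sqrt{m/\log m}/\epsilon)$. By the first row of Theorem 13, polynomial cost cannot reach a smaller order in any norm. By comparison, the usual Laplacian perturbation of a location moves it by about $m/\epsilon$.

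### 5.3 Do local sensitivities help?

In [7], global sensitivity is public and the sanitizer can compute local sensitivities. We now grant both.

**Proposition 15** *In Euclidean $\mathbb R^m$, consider queries $f:\mathbb R^m\to[0,1]$ promised to be $5\epsilon$-Lipschitz. Suppose that an evaluation at $z$ reveals $f$ on the whole ball of radius $1/(5\epsilon)$ around $z$. Let $\mathcal A$ be $\epsilon$-geo-indistinguishable for these queries. Assume that its error is below $1/2$ with probability at least $9/10$ whenever $f$ is constant within distance $r$ of the input. Then its cost is at least*
$$\tfrac16\exp\Big(\frac{m}{50(\epsilon r+2)^2}\Big).$$

Here the standard Laplacian mechanism has noise scale 5. So the exponential cost is already needed to improve on global sensitivity by a constant factor.

## 6 Conclusion and future work

Up to the losses stated in Theorem 11, instance-based noise for arbitrary queries is as expensive as arranging that any two nearby datasets inspect a common point. This reduces its evaluation cost to a geometric question, which we answered for several standard metrics of location privacy.

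We do not know whether the factor $\log V$ or the square on $Q$ can be removed from Theorem 11. It would also be useful to identify the dataspaces where CD runs in polynomial time, and to extend it to the convex-hull guarantee of [1].

## 7 Appendix

### 7.1 Privacy and accuracy of CD

**Proof of Proposition 7** The idle move gives $G_t\le\lambda$, and the set of moves grows with $t$. Replacing $x$ by a neighbor changes each price by at most 1. It changes neither the set of moves nor their error vectors. This proves the first three claims.

Let $(c,a,b)\in\mathcal C(x)$ be $\lambda$-sound and agree with $f$. The cases $t=0$ and $t=R$ hold by convention. For $b\le t<R$, the move $(x,c)$ has price 0 and no error, so $G_t(x)=0$.

For $1\le t<a$, every move of price below $\lambda$ clashes with $c$. It therefore has an error at some point of $\operatorname{dom}c$. Suppose that $p$ gives these moves total weight $\alpha$. Since $|\operatorname{dom}c|\le T$, some $z$ satisfies $\sum_ip_iu_i(z)\ge\alpha/T$. The objective in (1) is thus at least $(1-\alpha)\lambda+\alpha\lambda=\lambda$. ■

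**Proof of Proposition 8** Let $1\le t<R$. In each round the minimum is attained, because the objective takes finitely many values in $[0,\lambda]$ and the idle move has value $\lambda$. Each round makes at most $T$ evaluations. The returned value $\hat G$ is the objective in (1) for the uniform mixture of $i_1,\dots,i_N$. Hence $\hat G\ge G_t(x)$.

Write $W_\tau,\mu_\tau$ for the values in round $\tau$, and put
$$\alpha_\tau=\langle\mu_\tau,u_{i_\tau}\rangle,\qquad A=\sum_\tau\alpha_\tau .$$
At most $NT$ points ever have $\nu(z)\ge1$, so $\sum_z\mu_\tau(z)\le1$. For every $p$, the choice of $i_\tau$ gives
$$\pi_x(i_\tau)+\lambda T\alpha_\tau\le\sum_ip_i\pi_x(i)+\lambda T\Big\langle\mu_\tau,\sum_ip_iu_i\Big\rangle,$$
and the right side is at most the objective in (1). Consequently
$$\frac1N\sum_\tau\pi_x(i_\tau)+\frac{\lambda TA}{N}\le G_t(x)\le\lambda.\tag{2}$$

In round $\tau$, the points with $\nu(z)\ge1$ increase $W$ by $\eta W_\tau\alpha_\tau$. The other points increase it by at most $\eta T\le\eta W_\tau/N$. Thus
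$$W_{\tau+1}\le W_\tau\big(1+\eta(\alpha_\tau+1/N)\big),\qquad\text{and so}\qquad \ln W_{N+1}\le\ln(NT)+\eta(A+1).$$
At the end, $(1+\eta)^{\max\nu}\le W_{N+1}$. Since $\ln(1+\eta)\ge\eta/(1+\eta)$, we get
$$\max\nu\le(1+\eta)\big(A+1+\eta^{-1}\ln(NT)\big).$$
Together with (2) and $\eta=1/(2\lambda)$, this yields
$$\hat G\le G_t(x)+\eta\lambda+\frac{\lambda T}{N}\cdot\frac32\cdot3\lambda\ln(NT)\le G_t(x)+1.\qquad■$$

**Proof of Theorem 5** The binary search for $t_j$ maintains indices $t'<t''$ with $\mathrm{Estimate}(t')\ge j>\mathrm{Estimate}(t'')$, starting from $0$ and $R$. It does not need the estimates to be monotone. The cost is at most $\lambda\lceil\log_2R\rceil NT$, and $N=O(\lambda^2T\log(\lambda T))$. This proves item 2.

If $j\le G_t$, then $G_{t_j}\le\mathrm{Estimate}(t_j)<j\le G_t$, so $t_j>t$. Conversely, if $t_j>t$, then $j\le G_{t_j-1}+1\le G_t+1$. Therefore
$$\lfloor G_t\rfloor\le H_t\le\lfloor G_t\rfloor+1.\tag{3}$$
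By Proposition 7, each $H_t$, and hence each loss, changes by at most 2 between neighbors. Each weight $e^{-\epsilon\,\mathrm{loss}(t)/4}$ changes by a factor at most $e^{\epsilon/2}$, and so does their sum. This proves item 1.

We have $H_0=\lambda$ and $H_R=0$. The least $t$ with $H_t\le\lambda/2$ therefore has loss at most $\lambda/2$. Under the assumption of item 3, (3) gives $H_t\ge\lambda$ for $t<a$, and $H_{t-1}\le1$ for $t>b$. Every $t\notin[a,b]$ thus has loss at least $\lambda-1$. These outputs have total probability at most $Re^{-\epsilon(\lambda/2-1)/4}\le\beta$. ■

### 7.2 A proof of the characterization

**Proof of Theorem 11, item 1** Write $Q=Q(\lambda,r)\ge1$, and take a quorum system of mass at most $2Q$. Put $K=\ln(4V/\beta)$ and $T=\lceil12KQ\rceil$. Draw independent uniform variables $U_z\in[0,1]$ for $z\in\mathcal D$, and set
$$S_y=\{z:U_z<Kw_y(z)\}\subset B(y,r).$$
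If $1\le|S_y|\le T$, let $\mathcal C(y)$ contain $(c,\min c,\max c)$ for every map $c:S_y\to[R]$. Otherwise let $\mathcal C(y)$ be empty.

Run CD on this system with failure parameter $\beta/2$. The system is drawn independently of the input, and CD is private for each draw. The whole mechanism is therefore private. Theorem 5 also gives the cost.

Fix $x$. For each $y\in B(x,\lambda)$,
$$\mathbb P(S_x\cap S_y=\emptyset)=\prod_z\big(1-K\min(w_x(z),w_y(z))\big)_+\le e^{-K}.$$
Moreover, $\mathbb P(|S_x|\ge T)\le(2KQ)^T/T!\le2^{-T}\le\beta/4$. So, with probability at least $1-\beta/2$, the set $S_x$ has at most $T$ points and meets $S_y$ for all $y\in B(x,\lambda)$, including $y=x$.

On this event, $\mathcal C(x)$ contains the certificate given by the restriction of $f$ to $S_x$. Any certificate at such a $y$ that does not clash with it shares a value with it, so their intervals intersect. It is therefore $\lambda$-sound. By Theorem 5, the output lies between $\min_{S_x}f$ and $\max_{S_x}f$, except with a further probability $\beta/2$. ■

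**Proof of Theorem 11, item 2** Let $\mathcal A$ have cost $T$. For $a\in[R]$, let $f_{x,a}$ equal $a$ on $B(x,r)$ and 1 elsewhere. Let $q_{x,a}(z)$ be the probability that $\mathcal A$, run at $x$ on $f_{x,a}$, evaluates $z$. Then $\sum_zq_{x,a}(z)\le T$.

Fix $x,y$ with $d(x,y)\le\lambda$, and fix $a\ne b$. The queries $f_{x,a}$ and $f_{y,b}$ coincide outside $E=B(x,r)\cup B(y,r)$. Define
$$h(z)=\begin{cases}f_{x,a}(z)&\text{if }q_{x,a}(z)\ge q_{y,b}(z),\\ f_{y,b}(z)&\text{otherwise,}\end{cases}\qquad\gamma_{ab}=\sum_{z\in E}\min(q_{x,a}(z),q_{y,b}(z)).$$
With the same coins, the runs at $x$ on $f_{x,a}$ and on $h$ are identical unless the former evaluates some $z\in E$ with $q_{x,a}(z)<q_{y,b}(z)$. This has probability at most $\gamma_{ab}$. The same bound holds for the runs at $y$ on $f_{y,b}$ and on $h$.

Apply privacy for the query $h$ along a shortest path from $x$ to $y$. We obtain
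$$1-\beta-\gamma_{ab}\le\mathbb P(\mathcal A^h(y)=b)\le e^{\epsilon\lambda}\big(\mathbb P(\mathcal A^{f_{x,a}}(x)=b)+\gamma_{ab}+\lambda\delta\big).$$
Average over ordered pairs $a\ne b$, and call $\gamma$ the average of $\gamma_{ab}$. By accuracy, the probability on the right averages to at most $\beta/(R-1)$. Hence $\frac34-\gamma\le\frac12+e^{\epsilon\lambda}\gamma$, and $\gamma\ge e^{-\epsilon\lambda}/8$.

Let $w_x=8e^{\epsilon\lambda}R^{-1}\sum_aq_{x,a}$ on $B(x,r+\lambda)$, and $w_x=0$ elsewhere. The set $E$ lies in both $B(x,r+\lambda)$ and $B(y,r+\lambda)$. A minimum of averages is at least the average of the minima, so
$$\sum_z\min(w_x(z),w_y(z))\ge8e^{\epsilon\lambda}\gamma\ge1 .$$
Thus $(w_x)$ is a $(\lambda,r+\lambda)$-quorum system of mass at most $8e^{\epsilon\lambda}T$. ■

**Proof of Corollary 12** Take $\lambda=\lfloor1/\epsilon\rfloor\ge4$. The assumption of item 2 holds because $e/8<1/2$. Hence $Q(\lambda,r+\lambda)\le8eT$. Now apply item 1 with radius $r+\lambda$ and privacy parameter $8\ln(2R/\beta)/(\lambda-2)=O(\epsilon)$. ■

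### 7.3 The time-efficient mechanism

**Proof of Proposition 14** Let $Z$ have density proportional to $e^{-U(z)}$, where $U(z)=k\|z/\Lambda\|_q^q$. Its coordinates are independent. Given a threshold $t$, define a coin as follows.

- With probability $1/2$, return a fair bit.
- Otherwise choose $j$ uniformly in $\{0,\dots,k-1\}$ and draw $2^j$ copies of $Z$. Return 1 exactly when $f(x+Z)>t$ for at least one copy.

The mechanism performs a binary search in $[R]$. At each of at most $L$ steps, it keeps the values above the current threshold if a majority of $J$ fresh coins equal 1, and the other values otherwise.

Write $p(x)=\mathbb P(f(x+Z)>t)$. A coin equals 1 with probability $\frac14+\frac12\psi(p(x))$, where
$$\psi(p)=\frac1k\sum_{j<k}\big(1-(1-p)^{2^j}\big).$$

*Privacy.* Grouping terms in dyadic blocks gives
$$\psi'(p)=\frac1k\sum_{j<k}2^j(1-p)^{2^j-1}\le\frac2k\sum_{i=1}^{2^k}(1-p)^{i-1}\le\frac2k\min\Big(\frac1p,2^k\Big)\le\frac4k\,p^{1/k-1}.\tag{4}$$
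The derivative of $s\mapsto|s|^q$ varies by at most $2q\,l^{q-1}$ on an interval of length $l$. Integrating in each coordinate, we get, for $\|v\|_q=\Lambda$ and almost every $z$,
$$U(z+v)\le U(z)+\langle\nabla U(z),v\rangle+2k .$$
Put $\xi=\langle\nabla U(Z),v\rangle$. Since $\mathbb Ee^{U(Z)-U(Z\pm v)}=1$, we have $\mathbb Ee^{|\xi|}\le2e^{2k}$. The inequality $|\xi|^k\le(k/e)^ke^{|\xi|}$ then gives $(\mathbb E|\xi|^k)^{1/k}\le6k$.

The density of $Z$ has an integrable weak gradient, so $p$ is continuously differentiable. By Hölder's inequality,
$$|\partial_vp|=\big|\mathbb E[\xi\,\mathbf 1\{f(x+Z)>t\}]\big|\le6k\,p^{1-1/k}.$$
With (4), this shows that $\psi(p(x))$ is $24/\Lambda$-Lipschitz in $x$. Each outcome of a coin has probability at least $1/4$, so the logarithm of this probability is $48/\Lambda$-Lipschitz. Multiplying over at most $LJ$ coins proves $\epsilon$-geo-indistinguishability.

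*Accuracy.* A change of scale gives $\mathbb Ee^{U(Z)/2}=2^{m/q}$. Hence $U(Z)\le2(m+k+3)$, which implies $\|Z\|_q\le r$, except with probability at most $2^{-k-3}$.

Let $a$ and $b$ be the extreme values of $f$ within distance $r$ of $x$. If $t\ge b$, then $\psi(p)\le2^kp\le1/8$. If $t<a$, then $\psi(p)\ge p\ge7/8$. In either case Hoeffding's inequality bounds the probability of a wrong decision by $e^{-2J(3/16)^2}\le\beta/L$. If $a\le t<b$, both halves of the search interval meet $[a,b]$. Thus the output lies in $[a,b]$ with probability at least $1-\beta$. ■

### 7.4 Quorum numbers of normed spaces

We use two standard facts. First, for $\omega$ uniform on the Euclidean unit sphere of $\mathbb R^m$,
$$\mathbb Ee^{\langle u,\omega\rangle}\le e^{\|u\|_2^2/(2m)}.\tag{5}$$
The second is the Riesz rearrangement inequality [19, Theorem 3.7]. For nonnegative measurable functions of bounded support, the integral $\iint\varphi_1(u)\varphi_2(u-u')\varphi_3(u')\,du\,du'$ does not decrease when all three are replaced by their symmetric decreasing rearrangements.

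**Lemma 16** *Let $g\ge0$ be integrable and supported on $\{\|u\|\le s\}$, with $s\ge1$. Assume that $\int\min(g(u),g(u+v))\,du\ge\frac12$ for all $\|v\|\le1$. Then $M=\int g$ satisfies $M\ge\frac14e^{m/(32s^2)}$. For the $\ell_q$ norm, it also satisfies $M\ge\frac14(\sqrt{10}/2)^{k}$, where $k=\lfloor m/(10(2s)^q)\rfloor$.*

**Proof** Rescale coordinates so that the unit ball of the norm has the volume of the Euclidean unit ball. For $v$ uniform in the former, $\mathbb E\int\sqrt{g(u)g(u+v)}\,du\ge\frac12$.

Let $\varphi$ be the rearrangement of $\sqrt g$. It is supported on $\{\|u\|_2\le s\}$, and $\int\varphi^2=M$. By the Riesz inequality, $\mathbb E\int\varphi(u)\varphi(u+v)\,du\ge\frac12$ for $v$ uniform in the Euclidean unit ball.

Put $\theta=m/(4s^2)$ and $\Gamma=\theta(\|u+v\|_2^2-\|u\|_2^2)$. We have
$$2\varphi(u)\varphi(u+v)\le\varphi(u)^2e^{-\Gamma}+\varphi(u+v)^2e^{\Gamma}.$$
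After integration, the two terms on the right are equal, by the substitution $(u,v)\mapsto(u+v,-v)$. Applying (5) conditionally on $\|v\|_2$, we obtain
$$\frac12\le M\sup_{\|u\|_2\le s}\mathbb Ee^{-\Gamma}\le M\,\mathbb Ee^{-\theta\|v\|_2^2/2}\le M\big(e^{-\theta/8}+2^{-m}\big)\le2Me^{-m/(32s^2)}.$$

For $\ell_q$, put $a=2s(10/m)^{1/q}$ and $\Phi(u)=\#\{i:|u_i|\ge a/2\}$. On the support of $g$ we have $\Phi\le m/10$. Let $v$ equal $\pm a$, with random signs, on $k$ random coordinates, and 0 elsewhere. Then $\|v\|_q\le1$.

Every selected coordinate not counted by $\Phi(u)$ is counted by $\Phi(u+v)$. So $\Phi(u+v)\le\Phi(u)$ requires at least half of the selected coordinates to be counted by $\Phi(u)$. For $u$ in the support of $g$, this has probability at most $2^k10^{-k/2}$. Finally,
$$\min(g(u),g(u+v))\le g(u)\mathbf 1\{\Phi(u+v)\le\Phi(u)\}+g(u+v)\mathbf 1\{\Phi(u)\le\Phi(u+v)\}.$$
Integrating, and using the symmetry of $v$, gives $\frac12\le2M(2/\sqrt{10})^k$. ■

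**Proof of Theorem 13** Declare points $x,x'\in\mathcal D$ to be neighbors when $\|x-x'\|\le1$. Let $u\mapsto[u]\in\mathcal D$ be a Borel rounding map with $\|u-[u]\|\le\frac14$. Rounding points spaced at most $\frac12$ apart on a segment shows that, for distinct $x,y\in\mathcal D$,
$$\|x-y\|\le d(x,y)\le2\|x-y\|+1\le6\|x-y\|.\tag{6}$$
A comparison of volumes gives $|B(x,\lambda)|\le(8\lambda+1)^m$.

*Lower bounds.* By (6), a mechanism as in the definition of Cost is $\epsilon$-differentially private and $(2r+1,\beta)$-accurate for $d$. Let $T$ be its cost, and let $\lambda=\lfloor1/\epsilon\rfloor\ge4$. The proof of Theorem 11 gives a $(\lambda,2r+1+\lambda)$-quorum system $(w_x)$ of mass at most $8eT$.

Spread each atom of $w_x$ uniformly over the unit ball around it, and call the resulting density $\tilde w_x$. This preserves masses and does not decrease overlaps. If $\|v\|\le\lambda/4$, then $d([y],[y+v])\le\lambda$ for every $y\in\mathbb R^m$, so
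$$\int\min(\tilde w_{[y]},\tilde w_{[y+v]})\ge1 .$$

Let $g(u)$ be the average of $\tilde w_{[y]}(y+u)$ over $y$ in a large cube. The average of $\tilde w_{[y+v]}(y+u)$ over the same cube differs from $g(u-v)$ by a boundary term. The $L^1$ norm of this term tends to zero as the cube grows, uniformly for $\|v\|\le\lambda/4$. For a large enough cube, concavity of the minimum gives
$$\int\min(g(u),g(u-v))\,du\ge\tfrac12\qquad(\|v\|\le\lambda/4).$$
The function $g$ has mass at most $8eT$ and is supported within radius $2r+2\lambda$. Dilate it by $4/\lambda$, preserving its mass. Lemma 16 applies with $s=8r/\lambda+8=O(\rho)$, and gives all three lower bounds.

*Upper bound for $\ell_q$.* Apply Proposition 14 to the query $u\mapsto f([u])$, with $k=\lceil C'm/\rho^q\rceil$ for a large constant $C'$. Rounding adds only $\frac14$ to the radius.

*The other upper bounds.* The *overlap* of two measures is the mass of their minimum. Call a measure a *kernel of radius $s$* if it is supported on $\{\|u\|\le s\}$ and has overlap at least 1 with its translate by any vector of norm at most 1.

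Take $\lambda=\lceil2+48\epsilon^{-1}\ln(2R/\beta)\rceil$ and $s=(r-2)/(2\lambda)$. For $C$ large, $s\ge2$ and $s=\Theta(\rho)$. Given a kernel of radius $s$ and mass $M$, dilate it by $\lambda$, center it at $x$, and push it forward by rounding. By (6), this gives a $(\lambda,r)$-quorum system of mass $M$. Theorem 11 with privacy parameter $\epsilon/6$, together with (6), yields
$$\mathrm{Cost}(\epsilon,r)\le(m/\epsilon)^{O(1)}M^3 .$$
It remains to construct the kernels.

For an arbitrary norm, two balls of radius $s$ with centers at distance at most 1 share a ball of radius $s-\frac12$. A uniform measure therefore gives $M=(1-\frac1{2s})^{-m}\le e^{m/s}$.

For trajectories, consider all vectors of positive integers $(k_1,\dots,k_P)$ with sum at most $2P$. There are at most $4^P$ of them. For each one, take the uniform probability measure on the product of Euclidean balls of radii $sk_j/(2P)$. It is supported within radius $s$.

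Given $\|v\|\le1$, choose $k_j=\lfloor P\|v_j\|_2\rfloor+1$. Translation by $v$ moves each factor by at most $2/s$ times its radius. Each factor thus overlaps its translate in a fraction at least $\kappa=\mathbb P(|\zeta_1|\ge1/s)$, where $\zeta$ is uniform in the Euclidean unit ball of $\mathbb R^n$.

The density of $\zeta_1$ is $\Theta(\sqrt n)\,(1-u^2)^{(n-1)/2}$. Integrating it over $[\frac1s,\frac1s+\frac1{4\sqrt n}]\subset[0,\frac34]$ gives $\kappa\ge e^{-O(1+n/s^2)}$. The sum of all these measures, divided by $\kappa^P$, is a kernel of mass at most
$$(4/\kappa)^P=e^{O(P+m/s^2)}.$$
Finally, $P\le m/\rho^2$ because $\rho\le\sqrt n$. ■

### 7.5 More details about Section 5.3

**Proof of Proposition 15** Let $T$ be the cost, and put $l=1/(5\epsilon)$. Choose $x$ uniformly in a large cube, choose an independent uniform unit vector $\omega$, and set $y=x+5l\omega$. Writing $\operatorname{clip}$ for projection onto $[0,1]$, define
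$$f_y(z)=\operatorname{clip}\Big(\frac{r+l-\|z-y\|_2}{l}\Big),\qquad h(z)=\min\Big(f_y(z),\ \operatorname{clip}\Big(\frac{\langle z-x,\omega\rangle}{l}-2\Big)\Big).$$
The queries $0$, $f_y$ and $h$ are all $5\epsilon$-Lipschitz.

Consider the run at $x$ on the zero query, which is independent of $\omega$. An evaluation at $z$ can distinguish $0$ from $h$ only if $\|z-x\|_2\le r+2/\epsilon$ and $\langle z-x,\omega\rangle>l$. By (5), Chernoff's bound and a union bound, this occurs during the run with probability at most
$$\gamma=T\exp\Big(-\frac{m}{50(\epsilon r+2)^2}\Big).$$
Hence $\mathbb P(\mathcal A^h(x)>\frac12)\le\frac1{10}+\gamma$.

Now consider the run at $y$ on $f_y$. An evaluation at $z$ can distinguish $f_y$ from $h$ only if $\|z-y\|_2\le r+2l$ and $\langle z-y,\omega\rangle<-l$. As the cube grows, the law of $(y,\omega)$ comes within total variation $o(1)$ of that of $(x,\omega)$. The same estimate therefore gives $\mathbb P(\mathcal A^h(y)>\frac12)\ge\frac9{10}-\gamma-o(1)$.

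Since $\|x-y\|_2=1/\epsilon$, geo-indistinguishability for $h$ gives, in the limit,
$$\tfrac9{10}-\gamma\le e\big(\tfrac1{10}+\gamma\big).$$
Thus $\gamma>\frac16$. ■
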